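# Adaptive Item Calibration Via a Three-Point Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the large-sample results that Chang (2012) stated for the sequential calibration of a three-parameter logistic item when latent trait levels are measured with error. These are strong consistency, asymptotic normality, and the efficiency and coverage of the stopping rule. The printed design conditions do not imply these conclusions. We correct them, show that the growth exponent in the correction cannot be lowered, and verify the corrected conditions for the two-stage design. The proof rests on an elementary inequality comparing two item characteristic curves at three points.

## Introduction

In online calibration, a new item is given to examinees who are chosen using the responses already collected, and whose abilities are only estimated. Jones and Jin (1994) and Chang and Lu (2010) treated this problem for two-parameter logistic (2PL) items. Chang (2012) proposed a two-stage design and a stopping rule for three-parameter logistic (3PL) items. Theorem 1 of that paper asserts consistency and asymptotic normality of the estimate, and Theorem 2 extends them to the stopping time. The proofs are outlines. They start from an expansion of the estimate, refer to Chang and Lu (2010) and Chang (2011) for details, and handle stopping through uniform continuity in probability and the Hájek–Rényi inequality.

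These theorems cannot be proved exactly as printed. The hypotheses for consistency admit designs under which the item is not identifiable, and no design satisfies the hypotheses for normality. We therefore state the design conditions in terms of the Fisher information of the 3PL model. We keep arbitrary adaptive selection, general norming matrices, and the original assumption on the size of the measurement errors, which may be unbounded.

The closest complete arguments known to us are those of Freise, Gaffke and Schwabe (2019, 2023) for adaptive D-optimal algorithms with exactly observed design points. They use the "saturated identifiability" condition of Pronzato (2010), and the earlier paper sums the resulting bound over tuples of design points. Our lemma is a quantitative form of this idea for the 3PL curve, proved by a divided-difference argument of the kind used for Chebyshev systems (Karlin and Studden, 1966). Combining an exponential bound with a finite net is also a standard device (e.g., Russo and Van Roy, 2013). For estimation at stopping times under other selection rules, see Li and Zhao (2024).

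We begin with the inequality and the design, and then state the asymptotic results. Three examples explain the corrections, and a discussion follows. Complete proofs are in the appendix.

## Sequential Design and Identification

**Comparing Two Item Characteristic Curves**

Let $G(x)=1/(1+e^{-x})$ and $\gamma=(-ab,a,c)'$. An examinee at level $\theta$ answers correctly with probability

$$p(\gamma,\theta)=c+(1-c)G(\eta),\qquad \eta=a(\theta-b).$$

Throughout, $\gamma$ ranges over a compact set $\Gamma\subset\{a>0,\ 0\le c\le1\}$, and the true levels $\theta_i$ lie in a fixed compact interval $\Theta$. The true parameter $\gamma_0\in\Gamma$ has $c_0<1$, since otherwise every answer is correct. Gradients are taken in $\gamma$. Put

$$z(\gamma,\theta)=\frac{\nabla p}{\sqrt{p(1-p)}},\qquad z_i=z(\gamma_0,\theta_i),\qquad \mathcal I_n=\sum_{i\le n}z_iz_i',$$

and let $\lambda_n$ be the smallest eigenvalue of the information matrix $\mathcal I_n$.

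The difference of two curves simplifies in the variable $t=e^{a_0(\theta-b_0)}$. With $\rho=a/a_0$, $v=e^{a(b_0-b)}$ and $k=(1-c)/(1-c_0)$,

$$\Delta_\gamma(\theta)\equiv p(\gamma,\theta)-p(\gamma_0,\theta)=\frac{(1-c_0)\,h(t)}{(1+t)(1+vt^\rho)},\qquad h(t)=1+vt^\rho-k(1+t).\tag{1}$$

The true item is $(\rho,v,k)=(1,1,1)$. The second derivative of $h$ controls $\rho-1$, the first then controls $v-k$, and $h$ itself controls $1-k$. This yields the following deterministic fact.

**Lemma.** *(i) The vectors $z(\gamma_0,u)$ at any three distinct levels $u$ are linearly independent. (ii) There is a constant $C$, depending only on $\Gamma$, $\Theta$ and $\gamma_0$, such that for every design and every $\gamma\in\Gamma$,*

$$\lambda_n|\gamma-\gamma_0|^2\le C\,D_n(\gamma),\qquad D_n(\gamma)\equiv\sum_{i\le n}\Delta_\gamma(\theta_i)^2.\tag{2}$$

**The Two-Stage Procedure**

Let $q=\log(0.824/0.176)$, and fix $p_0<1$ with $(p_0-c)/(1-p_0)>e^q$ on $\Gamma$. For instance, $p_0=0.95$ serves when $c\le0.7$. This restriction on $\Gamma$ is needed only for the procedure. After an initial sample of fixed size, Chang's (2012) procedure repeats the following steps, with fixed positive batch sizes.

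**Step (1) Examinees for $c$:** Select examinees with observed levels below $\hat b-\hat a^{-1}\log\{(p_0-\hat c)/(1-p_0)\}$.

**Step (2) Examinees for $(a,b)$:** Select examinees at each of the observed levels $\hat b\pm q/\hat a$.

**Step (3) Update:** Maximize the likelihood of all responses so far.

We assume that the requested examinees are available. We call Step (1) *regular* if, given the earlier iterations, each of its levels has a law $Q_{\hat\gamma}$, where $\gamma\mapsto Q_\gamma$ is weakly continuous at $\gamma_0$. Random sampling below the threshold, from a continuous population with positive mass there, is regular.

## Asymptotic Properties of the Estimates

**Estimation Under an Adaptive Design**

We observe a binary response $Y_i$ and the level $\tilde\theta_i=\theta_i+\xi_i$. For some filtration $(\mathcal F_i)$, the variables $\theta_i$ and $\xi_i$ are $\mathcal F_{i-1}$-measurable, $Y_i$ is $\mathcal F_i$-measurable, and $P(Y_i=1\mid\mathcal F_{i-1})=p(\gamma_0,\theta_i)$. Let $\ell_n$ be the log-likelihood computed from the observed levels, and let $\hat\gamma_n$ be a measurable maximizer of it over $\Gamma$. Write

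$$J_n(\gamma)=-\nabla^2\ell_n(\gamma),\qquad \hat J_n=J_n(\hat\gamma_n),\qquad e_n=\sum_{i\le n}|\xi_i|.$$

We use two conditions:

(D) $\sup_nE\big(\sum_{i\le n}|\xi_i|/\sqrt{m_i}\big)^2<\infty$ for some positive constants $m_n$.

(S) $B_n^{-1}\mathcal I_nB_n^{-1}\to_pI_3$ for some non-random symmetric positive definite matrices $B_n$.

Condition (D) is Chang's, without the requirement that the errors be centered. It makes $\sum|\xi_i|/\sqrt{m_i}$ finite almost surely. So if $m_n=O(n^r)$ with $r>0$, Kronecker's lemma gives $e_n=o(n^{r/2})$ almost surely.

**Theorem 1.** *(i) For every adaptive design, almost surely,*

$$\lambda_n|\hat\gamma_n-\gamma_0|^2=O(\log n+e_n).\tag{3}$$

*In particular, $\hat\gamma_n\to\gamma_0$ almost surely if (D) holds with $m_n=O(n)$ and $\liminf\lambda_n/\sqrt n>0$ almost surely. Without measurement error, $\lambda_n/\log n\to\infty$ suffices.*

*(ii) If $\gamma_0$ is interior to $\Gamma$, (S) holds, and $(\sqrt n+e_n^2)/\lambda_n\to0$ almost surely, then*

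$$\hat J_n^{1/2}(\hat\gamma_n-\gamma_0)\to_LN(0,I_3).$$

*The last hypothesis holds, in particular, under (D) with $m_n=O(\sqrt n)$ if $\lambda_n/\sqrt n\to\infty$ almost surely.*

Chang's conditions (C1)–(C3) are modeled on those of Lai and Wei (1982) for linear regression. His (C1) asks the smallest eigenvalue of the $2\times2$ matrix $\sum(1,\theta_i)'(1,\theta_i)$ to outgrow the logarithm of the largest. This cannot identify three parameters (Example 1), and our conditions on $\lambda_n$ replace it. His moment condition (C2) is automatic. His (C3) asks that $B_n^{-1}(\sum w_iw_i')^{1/2}\to_pI_3$ with $w_i=(1,\theta_i,1)'$, which is impossible because the matrix is singular. Condition (S) is the corresponding requirement with $z_i$ in place of $w_i$.

**The Stopping Rule**

Let $C_\alpha^2$ be the upper $\alpha$ quantile of $\chi^2(3)$, and let $\hat\lambda_n$ be the smallest eigenvalue of $\hat J_n$. For an initial sample size $n_0$, define

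$$R_n=\{\gamma:(\hat\gamma_n-\gamma)'\hat J_n(\hat\gamma_n-\gamma)\le C_\alpha^2\},\qquad T_d=\inf\{n\ge n_0:\hat\lambda_n\ge C_\alpha^2/d^2\}.$$

The longest axis of $R_{T_d}$ is at most $2d$. The benchmark for $T_d$ is $n_{opt}=\inf\{n\ge n_0:n\lambda_*\ge C_\alpha^2/d^2\}$, where $\lambda_*$ is given by the following condition:

(L) $\lambda_n/n\to\lambda_*$ almost surely, for a constant $\lambda_*>0$.

Chang treats the existence of such a limit as a consequence of consistency. For a general design it has to be assumed (Example 3).

**Theorem 2.** *Assume (L), $c_0>0$, and (D) with $m_n=O(n)$.*

*(i) Almost surely, $T_d<\infty$ for all $d>0$, and as $d\to0$ we have $T_d\to\infty$, $T_d/n_{opt}\to1$ and $\hat\gamma_{T_d}\to\gamma_0$.*

*(ii) If also $\gamma_0$ is interior to $\Gamma$ and (S) holds, then $\hat J_{T_d}^{1/2}(\hat\gamma_{T_d}-\gamma_0)\to_LN(0,I_3)$ and $P(\gamma_0\in R_{T_d})\to1-\alpha$.*

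Part (i) also holds for $c_0=0$ if the observed levels lie in a fixed compact interval. For the two-stage procedure, none of the conditions on $\mathcal I_n$ needs to be assumed.

**Corollary.** *Under the two-stage procedure and (D) with $m_n=O(n)$, $\hat\gamma_n\to\gamma_0$ almost surely. If Step (1) is regular and $\gamma_0$ is interior to $\Gamma$, all conclusions of Theorems 1 and 2 hold.*

## Examples

Let $\gamma_0$ be an interior point with $b_0=0$. Each example satisfies the printed conditions (C1), (C2) and (D) with $m_n=n$.

**Example 1: Two levels.** Let $\theta_i$ alternate between $-1$ and $1$, without measurement error. For each $c$ near $c_0$, the two equations

$$a(\pm1-b)=G^{-1}\left(\frac{p(\gamma_0,\pm1)-c}{1-c}\right)$$

have a solution near $(a_0,b_0)$. These items all give the data the same law, so no estimator is consistent at all of them.

For the next two examples, fix $0<s<1/2$. Give the examinees numbered $\lfloor j^{1/s}\rfloor$ and $\lfloor j^{1/s}\rfloor+1$, for $j\ge1$, the observed levels $-1$ and $1$, and give all others the level $0$. In both examples $\lambda_n$ has order $n^s$, by part (i) of the Lemma. That part also shows that $\gamma\mapsto(p(\gamma,u))_{u=-1,0,1}$ is a local diffeomorphism at $\gamma_0$.

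**Example 2: Inconsistency when $\lambda_n$ has order $n^s$.** When the observed level is $1$, let the true level be $1\pm\tau$ according to an independent fair coin. Let all other errors vanish. Condition (D) holds because $\sum j^{-1/(2s)}<\infty$. For small $\tau>0$, strict concavity puts the success probability at observed level $1$ slightly below $p(\gamma_0,1)$. The data therefore have the law of error-free data from some $\gamma^*\ne\gamma_0$ in $\Gamma$. By Theorem 1(i), $\hat\gamma_n\to\gamma^*$.

**Example 3: Non-normality when $\lambda_n$ has order $n^s$.** Let all errors vanish. The estimate is consistent, and (S) holds because the design is non-random. Eventually $\hat\gamma_n$ fits the three sample proportions exactly, so $\hat J_n=\sum z(\hat\gamma_n,\theta_i)z(\hat\gamma_n,\theta_i)'$. Hence $T_d$ has order $d^{-2/s}$ rather than $d^{-2}$.

Put $\delta=\hat\gamma_n-\gamma_0$. By the delta method, $n^{s/2}\delta$ has a normal limit $W$ that is nondegenerate on the plane $(1-c_0)W_1+2W_3=0$. Thus $W_1W_3\ne0$ almost surely. The sample proportion at level $0$ has error $O_p(n^{-1/2})$, so Taylor's formula gives

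$$\nabla p(\hat\gamma_n,0)'\delta=O_p(n^{-1/2})-\delta_1\delta_3/4+O(|\delta|^3).$$

Therefore $\delta'\hat J_n\delta\ge n\{\nabla p(\hat\gamma_n,0)'\delta\}^2\to_p\infty$, and the coverage of $R_n$ tends to zero. Pázman and Pronzato (2006) describe related behavior of least squares under asymptotically singular designs.

## Discussion

Three things make the argument short. First, Inequality 2 is global, so consistency needs neither an expansion of the estimate nor a concave likelihood, which the 3PL model lacks. Second, measurement error enters only through a pathwise Lipschitz bound. Third, $T_d$ is a stopping time, so one variance computation replaces uniform continuity in probability and the maximal inequality.

The corrections do restrict the general theorems. However, Examples 2 and 3 show that under (D) no smaller power of $n$ can replace $\sqrt n$ in either half of Theorem 1. For the two-stage procedure, the single rate $m_n=O(n)$ gives every conclusion, whereas Chang (2012) required $m_n=O(\sqrt n)$ for normality and coverage. We make no claim of normality on the boundary of $\Gamma$, where the estimate is constrained.

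## Appendix A: Proofs

We use two textbook facts about martingale differences. First, averages of uniformly bounded differences tend to zero almost surely. Second, suppose the vector differences in row $n$ of an array are bounded by constants tending to zero, and the sum of their conditional covariances tends in probability to $I_3$. Then the row sums converge in law to $N(0,I_3)$ (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device).

The constant $C$ may change from line to line, and $O_p(X)$ means $X\cdot O_p(1)$. Write $p_i=p(\gamma_0,\theta_i)$, $\varepsilon_i=Y_i-p_i$, $\sigma_i^2=p_i(1-p_i)$ and $\delta=\hat\gamma_n-\gamma_0$. The $\sigma_i$ are bounded away from zero.

**Proof of the Lemma**

This proof does not use $0\le c\le1$, so we may enlarge $\Gamma$ to contain a ball about $\gamma_0$. In Equation 1, the quantities $t,\rho,v$ stay in compact subintervals of $(0,\infty)$. Hence

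$$h''(t)=v\rho(\rho-1)t^{\rho-2},\qquad h'(t)=v-k+O(|\rho-1|),\qquad h(t)=1-k+(v-k)t+O(|\rho-1|).$$

Take distinct $u_1,u_2,u_3\in\Theta$ with images $t_1,t_2,t_3$, and put

$$H=\sum_j\frac{|h(t_j)|}{\prod_{l\ne j}|t_j-t_l|}.$$

The divided differences $h[t_1,t_2,t_3]$, $h[t_1,t_2]$ and $h[t_1]$ are all $O(H)$. By the mean value theorem they are values of $h''/2$, $h'$ and $h$. The three formulas show in turn that $\rho-1$, $v-k$ and $1-k$ are $O(H)$. Since $\gamma$ is a Lipschitz function of $(\rho,v,k)$, we get $|\gamma-\gamma_0|\le CH$. The map $\theta\mapsto t$ is bi-Lipschitz and $|h|\le C|\Delta_\gamma|$, so

$$|\gamma-\gamma_0|\prod_{j<l}|u_j-u_l|\le C\sum_{\text{cyclic}}|\Delta_\gamma(u_1)|\,|u_2-u_3|.\tag{4}$$

This three-point inequality is trivially true when two levels coincide.

Put $\gamma=\gamma_0+\epsilon w$ in (4), divide by $\epsilon$, and let $\epsilon\downarrow0$. It follows that no $w\ne0$ is orthogonal to all three gradients $\nabla p(\gamma_0,u_j)$. This proves (i).

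For (ii), taking divided differences of the columns gives

$$|\det(z_i,z_j,z_l)|\le C|\theta_i-\theta_j||\theta_i-\theta_l||\theta_j-\theta_l|.$$

Square (4), sum over all triples of design points, and apply the Cauchy–Binet formula:

$$|\gamma-\gamma_0|^2\det\mathcal I_n\le CD_n(\gamma)\sum_{j<l\le n}(\theta_j-\theta_l)^2.$$

The first two coordinates of $z_i$ are $\omega_i(1,\theta_i)$, with $\omega_i$ bounded away from zero. So the last sum is at most $C$ times $\sum_{j<l}\omega_j^2\omega_l^2(\theta_j-\theta_l)^2$, the leading $2\times2$ minor of $\mathcal I_n$. If $\lambda_n>0$, this minor equals $(\mathcal I_n^{-1})_{33}\det\mathcal I_n\le\lambda_n^{-1}\det\mathcal I_n$, and (2) follows. If $\lambda_n=0$, there is nothing to prove. ∎

**The Effect of Measurement Error**

Let $\ell_n^0$ be the log-likelihood at the true levels. The $\theta$-derivative of the log-likelihood of one response $y$ is

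$$a\{yG(\eta-\log c)-G(\eta)\},$$

where $G(\infty)=1$. This is bounded on $\Gamma\times\mathbb R$. Hence, wherever the log-likelihoods are finite,

$$|\ell_n-\ell_n^0|\le Ce_n.\tag{5}$$

If $c_0>0$, fix a closed ball $V$ about $\gamma_0$ on which $a>0$ and $0<c<1$. The first two $\gamma$-derivatives of the same expression are bounded on $V\times\mathbb R$, because $G'$ and $G''$ decay exponentially. Hence

$$|\nabla(\ell_n-\ell_n^0)|+\|\nabla^2(\ell_n-\ell_n^0)\|\le Ce_n\quad\text{on }V.\tag{6}$$

If $c_0=0$ and all levels lie in a fixed compact interval, take $V$ so small that $0<p<1$ there. Then (6) holds by compactness.

**Proof of Theorem 1(i)**

At the true level, the likelihood ratio of $\gamma$ to $\gamma_0$ for response $i$ is $1+X_i$, where $X_i=\varepsilon_i\Delta_\gamma(\theta_i)/\sigma_i^2$. We have $|\Delta_\gamma(\theta_i)|\le|X_i|\le C|\Delta_\gamma(\theta_i)|$. Choose $\kappa>0$ with $\log(1+x)\le x-2\kappa x^2$ on $[-1,C]$, and put $M_n(\gamma)=\sum_{i\le n}X_i$. Then

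$$\ell_n^0(\gamma)-\ell_n^0(\gamma_0)\le M_n(\gamma)-2\kappa D_n(\gamma).\tag{7}$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, a sufficiently small constant $\nu>0$ satisfies

$$E(e^{\nu X_i}\mid\mathcal F_{i-1})\le\exp\{\nu\kappa\Delta_\gamma(\theta_i)^2\}.$$

Thus $E\exp\{\nu(M_n-\kappa D_n)\}\le1$ for each $\gamma$, and so $P(M_n-\kappa D_n>5\nu^{-1}\log n)\le n^{-5}$.

Apply this at the $O(n^3)$ points of a $1/n$-net of $\Gamma$. The function $M_n-\kappa D_n$ is $Cn$-Lipschitz, so the Borel–Cantelli lemma gives $\sup_\Gamma(M_n-\kappa D_n)=O(\log n)$ almost surely. At $\hat\gamma_n$, the left side of (7) is at least $-Ce_n$ by (5). Hence $D_n(\hat\gamma_n)=O(\log n+e_n)$, and (2) gives (3). ∎

**Proof of Theorem 1(ii)**

*The score.* By (S), $\|B_n^{-1}\|^2\le2/\lambda_n$ with probability tending to one. Hence

$$\sqrt n\,\|B_n^{-1}\|^2\to0,\qquad e_n\|B_n^{-1}\|\to_p0.\tag{8}$$

The martingale $U_n=\nabla\ell_n^0(\gamma_0)=\sum\varepsilon_iz_i/\sigma_i$ has bounded increments, whose conditional covariances sum to $\mathcal I_n$. The central limit theorem, (6) and (8) give

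$$B_n^{-1}\nabla\ell_n(\gamma_0)=B_n^{-1}U_n+o_p(1)\to_LN(0,I_3).\tag{9}$$

*The rate.* Our hypothesis gives $(\log n+e_n)/\lambda_n=o(n^{-1/4})$, so $|\delta|\le n^{-1/8}$ eventually, by (3). For any smooth $f$ on $V\times\Theta$,

$$\sup_{|\gamma-\gamma_0|\le n^{-1/8}}\Big|\sum_{i\le n}\varepsilon_if(\gamma,\theta_i)\Big|=O_p(\sqrt n).\tag{10}$$

Indeed, the coefficients of the cubic Taylor polynomial of the sum at $\gamma_0$ have mean zero and variance $O(n)$, and the remainder is at most $Cn\cdot n^{-4/8}$.

Put $r=|B_n\delta|$ and $D=D_n(\hat\gamma_n)$. By (6), the left side of (7) at $\hat\gamma_n$ is at least $-Ce_n|\delta|$. Expand $M_n$ about $\gamma_0$, where its value is $0$ and its gradient is $U_n$, and bound its Hessian by (10). With (8) and (9), this gives

$$2\kappa D\le U_n'\delta+O_p(\sqrt n|\delta|^2)+Ce_n|\delta|=O_p(r+\sqrt n|\delta|^2).$$

In the other direction, the linearization

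$$\Delta_\gamma(\theta_i)=\sigma_iz_i'(\gamma-\gamma_0)+O(|\gamma-\gamma_0|^2)\tag{11}$$

and (S) give $r=O_p(\sqrt D+\sqrt n|\delta|^2)$. By (2), $\sqrt n|\delta|^2\le C(\sqrt n/\lambda_n)D=o_p(1)D$. Therefore $D\le O_p(1)\sqrt D+o_p(1)D$. It follows that $D$, $r$ and $\sqrt n|\delta|^2$ are all $O_p(1)$.

*The Hessian.* All bounds in this paragraph are uniform in $\gamma$ on the segment $[\gamma_0,\hat\gamma_n]$. Let $\psi=\log\{p/(1-p)\}$, and let $Z(\gamma)$ be the $n\times3$ matrix with rows $z(\gamma,\theta_i)'$. Differentiation gives

$$-\nabla^2\ell_n^0(\gamma)=Z(\gamma)'Z(\gamma)+\sum_{i\le n}\{\Delta_\gamma(\theta_i)-\varepsilon_i\}\nabla^2\psi(\gamma,\theta_i).\tag{12}$$

By (11) and the Cauchy–Schwarz inequality, $\sum|\Delta_\gamma(\theta_i)|=O_p(\sqrt n\,r+n|\delta|^2)=O_p(\sqrt n)$. Also $e_n=o(\sqrt n)$, since $\lambda_n\le Cn$. So (6) and (10) give $J_n(\gamma)=Z(\gamma)'Z(\gamma)+O_p(\sqrt n)$. Furthermore,

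$$\|\{Z(\gamma)-Z(\gamma_0)\}B_n^{-1}\|\le C\sqrt n\,|\delta|\,\|B_n^{-1}\|\le C\sqrt n\,\|B_n^{-1}\|^2r\to_p0.$$

Since $Z(\gamma_0)'Z(\gamma_0)=\mathcal I_n$, (S) and (8) yield

$$\sup_{\gamma\in[\gamma_0,\hat\gamma_n]}\|B_n^{-1}J_n(\gamma)B_n^{-1}-I_3\|\to_p0.\tag{13}$$

*Conclusion.* Eventually $\hat\gamma_n$ is interior, so $\nabla\ell_n(\gamma_0)=\int_0^1J_n(\gamma_0+x\delta)\,dx\;\delta$. By (9) and (13), $B_n\delta\to_LN(0,I_3)$.

It remains to show that $A=\hat J_n^{1/2}B_n^{-1}\to_pI_3$. By (13), $\hat J_n$ is positive definite with probability tending to one, and $A'A\to_pI_3$. Hence $A-(A')^{-1}\to_p0$. Let $u$ and $w$ be eigenvectors of $\hat J_n^{1/2}$ and $B_n$, and let $\mu>0$ be the ratio of their eigenvalues. Then

$$u'(A-I_3)w=(\mu-1)u'w,\qquad u'\{A-(A')^{-1}\}w=(\mu-\mu^{-1})u'w.$$

Since $|\mu-1|\le|\mu-\mu^{-1}|$, summing squares over two orthonormal eigenbases bounds the Frobenius norm of $A-I_3$ by that of $A-(A')^{-1}$. ∎

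**Proof of Theorem 2**

(i) The estimate is strongly consistent by (3). By (12) and the strong law, $-\nabla^2\ell_n^0(\gamma_0)=\mathcal I_n+o(n)$. Since $\nabla^2\ell_n^0$ is $Cn$-Lipschitz on $V$, (6) gives, almost surely,

$$\sup_{\gamma\in[\gamma_0,\hat\gamma_n]}\|J_n(\gamma)-\mathcal I_n\|=o(n).\tag{14}$$

Hence $\hat\lambda_n/n\to\lambda_*$. Write $T=T_d$ and $N=n_{opt}$. Then $T$ is finite, and $T\to\infty$ as $d\to0$ because each $\hat\lambda_n$ is finite. So $\hat\gamma_T\to\gamma_0$. For small $d$ we have $\hat\lambda_{T-1}<C_\alpha^2/d^2\le\hat\lambda_T$, and dividing by $T$ gives $T/N\to1$.

(ii) The bounded stopping time $\tau=\min(T,2N)$ equals $T$ with probability tending to one. Since $\{\tau\ge i\}\in\mathcal F_{i-1}$, the terms of

$$U_\tau-U_N=\sum_{i\le2N}(1_{\{i\le\tau\}}-1_{\{i\le N\}})\,\varepsilon_iz_i/\sigma_i$$

are orthogonal. By (i) and bounded convergence,

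$$E|U_\tau-U_N|^2\le C\,E|\tau-N|=o(N).$$

Conditions (L) and (S) give $\|B_N^{-1}\|=O(N^{-1/2})$. Moreover, $e_T=o(\sqrt N)$ and $\|\mathcal I_T-\mathcal I_N\|\le C|T-N|=o(N)$ almost surely. Together with (6) and (14), these facts show that (9) and (13) hold for sample size $T$ with norming matrix $B_N$. The concluding step of the preceding proof now gives normality at $T$. Taking the squared norm gives the $\chi^2(3)$ limit, and hence the coverage. ∎

**Proof of the Corollary**

By compactness of $\Gamma$ and the choice of $p_0$, each iteration contains three observed levels at least $3\epsilon$ apart, for a fixed $\epsilon>0$. At most $e_n/\epsilon=o(n)$ of the first $n$ errors exceed $\epsilon$ in absolute value. So all but $o(n)$ of the iterations completed by time $n$ contain three true levels at least $\epsilon$ apart. By part (i) of the Lemma and compactness, each such iteration adds at least a fixed positive multiple of $I_3$ to $\mathcal I_n$. Thus $\liminf\lambda_n/n>0$, and Theorem 1(i) gives consistency.

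Extend $z(\gamma_0,\cdot)z(\gamma_0,\cdot)'$ from $\Theta$ to a bounded Lipschitz function $F$ on $\mathbb R$. Then $\mathcal I_n=\sum_{i\le n}F(\tilde\theta_i)+O(e_n)$. Consider the conditional mean of one iteration's contribution to this sum, given the earlier iterations. If Step (1) is regular, consistency makes this mean converge almost surely to a non-random matrix. By the strong law, $\mathcal I_n/n$ converges almost surely to a non-random $\mathcal I_0$, which is positive definite by the first paragraph.

Hence (L) holds, and (S) holds with $B_n=(n\mathcal I_0)^{1/2}$. Finally, $e_n^2=o(n)=o(\lambda_n)$, so both theorems apply. ∎
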